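# On the Approximability of Stackelberg Matroid Pricing with Few Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg matroid pricing, a *leader* prices some of the items, the other items have fixed non-negative costs, and each of $\ell$ *followers* buys a minimum-weight basis of his own matroid. Supply is unlimited. Böhnlein and Schaudt showed that optimal prices for one follower with a laminar matroid can be computed in polynomial time. Pricing for the most profitable follower and ignoring all others is therefore an $\ell$-approximation.

We show that this is best possible. For every fixed $\ell\ge2$ and $\varepsilon>0$, the problem with $\ell$ laminar followers is NP-hard to approximate within $\ell-\varepsilon$. This holds even if the laminar families have depth two.

Depth one, the case of partition matroids, is provably different unless NP $\subseteq$ BPP. It has a randomized $(1-\delta)\ell$-approximation for all $\ell\ge2$, where $\delta>0$ is a very small absolute constant. The possible gain is limited: for all large fixed $\ell$, the best achievable ratio is $\Omega(\ell/\log^4\ell)$ under the same assumption.

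**Keywords:** Algorithmic pricing · Stackelberg games · Hardness of approximation · Matroids

## 1 Introduction

We consider a seller, the *leader*, who competes against items with known costs and has to post one price list for several customers, the *followers*. Each follower buys a cheapest basis of a matroid. Böhnlein and Schaudt [3] studied this problem for uniform, partition and laminar matroids. They solve it in polynomial time for any number of uniform followers and for a single laminar follower. For partition and laminar followers they prove NP-hardness, by a reduction in which the number of followers grows with the input.

This leaves open how much of their single-follower algorithm survives when there are two or three followers. The leader can compute what each follower would pay if he were alone. She can certainly collect the largest of these amounts, and she cannot collect more than their sum. We ask whether an efficient algorithm can guarantee anything better than this trivial factor $\ell$.

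**Our Results.** For laminar matroids the answer is no, unless P = NP (Theorem 3.1). We construct instances in which all followers are worth about the same. It is NP-hard to decide whether one price list extracts almost the full value of all followers, or whether every price list extracts little more than the value of one. In these instances an item lies in at most two members of each laminar family. Thus each matroid is a direct sum of truncated partition matroids.

For partition matroids we prove a lower bound of $\Omega(\ell/\log^4\ell)$, assuming NP $\not\subseteq$ BPP (Theorem 4.1). We also give a randomized algorithm that beats the factor $\ell$ (Theorem 4.2). Its gain is tiny, and its purpose is to show that depth two is needed in Theorem 3.1. Partition and laminar matroids have the same complexity in [3], but approximation separates them.

**Table 1.** Approximation ratios for a fixed number $\ell\ge2$ of followers.

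| | Lower bound | Upper bound |
|---|---|---|
| Uniform | 1 | 1 [3] |
| Partition | $\Omega(\ell/\log^4\ell)$, for large $\ell$, if NP $\not\subseteq$ BPP | $(1-\delta)\ell$, randomized |
| Laminar | $\ell-\varepsilon$, if P $\ne$ NP | $\ell$, using [3] |

Section 2 fixes the model. Sections 3 and 4 treat laminar and partition matroids, and Sect. 5 lists open questions.

**Related Work.** Cardinal et al. [6] proved APX-hardness for one follower with a graphic matroid. A single price for all $n$ priceable items gives an $O(\log\ell+\log n)$-approximation [2, 5]. This is consistent with our bounds, since our instances have at least exponentially many items in $\ell$. Grüne et al. [13] classify pricing problems in which the follower's own problem is NP-hard.

The closest lower bounds concern unit-demand min-buying pricing. This is the case of partition followers who each buy a single item. Following Briest [4], Chalermsook et al. [7] proved hardness $\log^{1-\varepsilon}(\ell+n)$ unless NP has quasi-polynomial algorithms. Chalermsook, Laekhanukit and Nanongkai [8] proved hardness $k^{1-\varepsilon}$ when each customer considers $k$ items. These results need an unbounded number of followers. Collina and Weinberg [10] show that serving one buyer type is nearly best possible in a different problem, mechanism design with matroid-based valuations.

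We use several known ideas. Geometrically growing price scales appear in [4, 7, 8, 14], and our encoding of labels is Feige's partition system [11]. The proof of Theorem 4.1 adapts the route of [8] through semi-induced matchings in sparsified FGLSS graphs [12, 16]. The use of many probability scales in Theorem 4.2 is in the spirit of Zwick's rounding for Horn formulas [17].

## 2 Preliminaries

**Stackelberg Matroid.** The ground set $E=E_f\,\dot\cup\,E_p$ consists of *fixed-cost* items, which have non-negative rational costs, and *priceable* items. Each follower has a matroid on $E$ with a basis inside $E_f$. The weight of an item is its cost or its price.

Given prices $p$, each follower runs the greedy algorithm and prefers priceable items among items of equal weight. The revenue is the total price of the priceable items bought, summed over all followers. We write $\mathrm{rev}^*$ for its maximum. The price $\infty$ stands for any price above all fixed costs. Such an item is never bought.

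Raising every price to the nearest fixed cost at or above it, or to $\infty$, keeps the greedy order valid. This gives the following lemma. In particular, we only consider non-negative prices.

**Lemma 2.1 (Cardinal et al. [6]).** *Some optimal price function takes only fixed costs and $\infty$ as values.*

**Matroids.** A family $\mathcal F\subseteq 2^E$ is *laminar* if any two members are nested or disjoint. Given capacities $\varphi:\mathcal F\to\{0,1,2,\dots\}$, a set is independent if it has at most $\varphi(U)$ items in each $U\in\mathcal F$. The *depth* of $\mathcal F$ is the largest number of members that contain a common item. If $\mathcal F$ is a partition of $E$, we get a *partition matroid* and call the members *blocks*.

When we describe a follower, all items that we do not mention form one further set of capacity $0$, as in the reduction of [3].

**Theorem 2.1 (Böhnlein and Schaudt [3]).** *Optimal prices for one follower with a laminar matroid can be computed in polynomial time.*

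Under optimal prices, some follower pays at least $\mathrm{rev}^*/\ell$. Applying Theorem 2.1 to each follower and keeping the best price function is therefore an $\ell$-approximation.

## 3 Laminar Matroid

Fix integers $k\ge\ell\ge2$ and let $c_t=k^t$. We first build a gadget that forces the leader to choose one of $R$ bundles. Then we use the bundles to encode labels.

**The Gadget.** A gadget $G$ has an interval $I$ of $Rk$ consecutive positive integers, its *levels*. It also has a *scale* $m$ such that $s_t=m/c_t$ is a positive integer for all $t\in I$. Split $I$ into consecutive *runs* $I_1<\dots<I_R$ of length $k$. For $t\in I_a$, let

$$\rho_t=\sum_{t'\in I,\ t'\ge t}s_{t'}\le 2s_t,\qquad \sigma_t=\sum_{t'\in I_{a+1}\cup\dots\cup I_R}s_{t'} .$$

Let $t_0=\min I$.

- For each $t\in I$ there is a *group* of capacity $s_t+\sigma_t$. It consists of $s_t$ items of fixed cost $c_t$ and $s_t$ priceable items, its *own* items.
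- The set $G$ consists of these disjoint groups and any number of further priceable items, its *guests*. Its capacity is $\rho_{t_0}=\sum_{t\in I}s_t$.

The fixed-cost items form a basis of the gadget. An own item of level $t$ has *value* $c_t$, and it is *cheap* if its price is at most its value. The gadget is *flooded* if at least $\rho_{t_0}$ guests have price at most $c_{t_0}$.

**Lemma 3.1.** *Let $a\in[R]$. Suppose the own items with levels in $I_a$ are priced at their values and all other priceable items of $G$ at $\infty$. Then $G$ yields revenue at least $(k-1)m$.*

*Proof.* Let $t^*=\max I_a$. The groups of this run share one number $\sigma_t=\sigma\le s_{t^*}/(k-1)$.

Consider the moment when the greedy algorithm reaches the own items of a level $t\in I_a\setminus\{t^*\}$. It has taken at most $\sum_{t'<t}s_{t'}+(k-2)\sigma$ items from $G$, and none from group $t$. The remaining capacity of $G$ is at least $s_t+s_{t^*}-(k-2)\sigma\ge s_t$. So all own items of level $t$ are bought, and they yield $c_ts_t=m$. □

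**Lemma 3.2.** *For every price function there is an $a\in[R]$ such that $G$ yields at most $2m$ plus the total value of the cheap own items with levels in $I_a$. A flooded gadget yields at most $2m$.*

*Proof.* A flooded gadget is filled with items of weight at most $c_{t_0}$. Hence it yields at most $\rho_{t_0}c_{t_0}\le2m$.

For the first claim, we may assume that some priceable item is bought from $G$. Let $e$ be the last one, and let $\tau$ be the least level with $c_\tau\ge p(e)$. Let $y_t$ be the number of own items bought from group $t$.

For $t<\tau$, the fixed-cost items of group $t$ are inspected before $e$, at a time when $G$ is not full. Either all of them are taken, or the group is full. So once $e$ is taken, the follower holds at least $s_t+\min\{y_t,\sigma_t\}$ items of group $t$.

Call a group $t<\tau$ *large* if $y_t>\sigma_t$. In a large group some fixed-cost item was rejected, so the group was already full at weight $c_t$. Hence all own items bought from it are cheap. In particular, $e$ is not in a large group.

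Let $z\ge1$ be the number of priceable items bought from $G$ outside the large groups. The capacity of $G$ gives

$$z+\sum_{t\text{ large}}\sigma_t\le\rho_\tau .$$

These $z$ items yield at most $c_\tau\rho_\tau\le2m$. Moreover, every large group has $\sigma_t<\rho_\tau$. A level $t$ in an earlier run than $\tau$ has $\sigma_t\ge\rho_\tau$. So all large groups belong to the run of $\tau$, which we take as $I_a$. □

The length of the runs matters. An item that displaces an expensive item could itself be sold at a high price. Lemma 3.2 shows that all such sales together are worth at most two levels, while a run is worth $k$ levels.

**Encoding Labels.** An instance of LABEL COVER is a biregular bipartite graph with sides $U$ and $V$, together with a map $\pi_{uv}:[R]\to[R']$ for every edge. Labels $a(u)\in[R]$ and $b(v)\in[R']$ *satisfy* the edge $uv$ if $\pi_{uv}(a(u))=b(v)$.

For every $\gamma>0$ there are constants $R,R'$ for which it is NP-hard to distinguish the following cases [1, 15]; see [11] for the regular form. In a *yes-instance*, some labeling satisfies all edges. In a *no-instance*, every labeling satisfies at most a $\gamma$-fraction of them. We take $\gamma=1/(8k^4)$.

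Let $\Omega=V\times[k]^{R'}$. For $u\in U$, the distribution $D_u$ on $\Omega$ picks a uniform neighbor $v$ of $u$ and a uniform $x\in[k]^{R'}$. The distribution $D_{u,a}$ does the same, except that $x$ is uniform subject to $x_{\pi_{uv}(a)}=1$. We write $D(g)$ for the mean of $g$ under $D$, and $y^+=\max\{y,0\}$.

**Lemma 3.3.** *In a no-instance, every $g:\Omega\to[0,1]$ satisfies*

$$\mathbb E_{u\in U}\ \max_{a\in[R]}\ \big(D_{u,a}(g)-D_u(g)\big)^+\le 1/k .$$

*Proof.* For uniform $x$, the functions $\chi_b(x)=k\cdot\mathbf 1[x_b=1]-1$ are orthogonal and have squared norm $k-1$. Let

$$\Delta_v(b)=\mathbb E_x[g(v,x)\chi_b(x)]=\mathbb E_x[g(v,x)\mid x_b=1]-\mathbb E_x[g(v,x)]\le1 .$$

Bessel's inequality gives $\sum_b\Delta_v(b)^2\le k$. So the list $L_v=\{b:\Delta_v(b)>1/(2k)\}$ has at most $4k^3$ elements.

Give each $u$ a maximizing label $a(u)$. Give each $v$ a random label from $L_v$, or any label if $L_v$ is empty. Since at most a $\gamma$-fraction of the edges is satisfied, the fraction of edges with $\pi_{uv}(a(u))\in L_v$ is at most $4k^3\gamma=1/(2k)$. The expression in the lemma is at most $\mathbb E_{uv}\,\Delta_v(\pi_{uv}(a(u)))^+\le 1/(2k)+1/(2k)$. □

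**Stackelberg Laminar Matroid with $\ell$ Followers.** Follower $i$ has one gadget for every element of $\Gamma_i=\Omega^{i-1}\times U$. His gadgets have levels $(i-1)Rk+1,\dots,iRk$ and scale $M/|\Gamma_i|$, where $M$ is fixed below. All groups in the construction are pairwise disjoint. It remains to choose the guests.

Draw independent pairs $(u_1,\omega_1),\dots,(u_\ell,\omega_\ell)$, where $u_j$ is uniform in $U$ and $\omega_j\sim D_{u_j}$. They define the *random route* $G_1,\dots,G_\ell$ with

$$G_j=(\omega_1,\dots,\omega_{j-1},u_j)\in\Gamma_j .$$

By biregularity, $G_j$ is uniform in $\Gamma_j$.

Let $G=(\omega_1,\dots,\omega_{i-1},u)\in\Gamma_i$ and $a\in[R]$. Keep $\omega_1,\dots,\omega_{i-1}$, draw $\omega_i$ from $D_{u,a}$, and draw the later pairs as before. Let $\mu_{G,a}$ be the resulting distribution of $(G_{i+1},\dots,G_\ell)$.

In every group of $G$ in run $a$, assign one such sequence to each own item, with frequencies exactly as in $\mu_{G,a}$. The item becomes a guest of all gadgets in its sequence.

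Let $d$ be the degree of the vertices in $U$. All probabilities above are multiples of $1/N$, where $N=(|U|\,d\,k^{R'})^\ell$. We set $M=k^{\ell Rk}|\Omega|^\ell|U|N$. Then every $s_t$ is a multiple of $N$, so the assignment exists. As $\ell,k,R,R'$ are constants, the construction takes polynomial time.

An item lies in at most one gadget of each follower. So every follower has a laminar family of depth two and a basis of fixed-cost items.

**Lemma 3.4.** *In a yes-instance, $\mathrm{rev}^*\ge\ell(1-\ell/k)(k-1)M$.*

*Proof.* Take a labeling that satisfies all edges, and let $Z=\{(v,x):x_{b(v)}=1\}$. This set has density $1/k$ in $\Omega$ and contains the support of every $D_{u,a(u)}$.

In each gadget with last coordinate $u$, price the own items of run $a(u)$ at their values. All other prices are $\infty$. If a gadget $(\omega_1,\dots,\omega_{j-1},u)$ has a guest of finite price, then $\omega_i\in Z$ for some $i<j$. So Lemma 3.1 applies to at least a $(1-\ell/k)$-fraction of the gadgets of each follower. □

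**Lemma 3.5.** *In a no-instance, $\mathrm{rev}^*\le(k+4\ell)M$.*

*Proof.* Fix prices, and let $a(G)$ be the run that Lemma 3.2 gives for gadget $G$. The terms $2m$ of that lemma sum to $2\ell M$.

Consider a gadget with scale $m$ and first level $t_0$ that is not flooded. Its guests are own items of earlier followers, so each has value at most $c_{t_0}/k$. Fewer than $\rho_{t_0}$ of them are cheap. Hence its cheap guests have total value at most $2m/k\le m$. Over all such gadgets, this amounts to at most $\ell M$.

For every other cheap item, all gadgets in its sequence are flooded. The own items of one run have total value $km$. So the revenue is at most $3\ell M+kM\sum_{i}P_i$, where

$$P_i=\mathbb E_{G\in\Gamma_i}\Big[\mathbf 1[G\text{ not flooded}]\cdot\Pr_{\mu_{G,a(G)}}[G_{i+1},\dots,G_\ell\text{ flooded}]\Big].$$

Fix $\omega_1,\dots,\omega_{i-1}$. Let $g(\omega_i)$ be the probability, over the later pairs, that $G_{i+1},\dots,G_\ell$ are all flooded. This function does not depend on $u_i$. The inner probability in $P_i$ equals $D_{u_i,a(G)}(g)$. By Lemma 3.3, replacing it with $D_{u_i}(g)$ lowers the mean by at most $1/k$. Thus, for the random route,

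$$P_i\le\Pr[G_i\text{ is not flooded and }G_{i+1},\dots,G_\ell\text{ are flooded}]+1/k .$$

These $\ell$ events are disjoint. Hence $\sum_iP_i\le1+\ell/k$, and the claim follows. □

The ratio of the bounds in Lemmas 3.4 and 3.5 tends to $\ell$ as $k$ grows. This proves our main result.

**Theorem 3.1.** *For every fixed $\ell\ge2$ and $\varepsilon>0$, it is NP-hard to approximate* STACKELBERG LAMINAR MATROID *with $\ell$ followers within a factor of $\ell-\varepsilon$, even if all laminar families have depth two.*

## 4 Partition Matroid

**A Nearly Linear Lower Bound.** The gadget of Sect. 3 is not available in depth one. A different reduction loses only logarithmic factors.

**Theorem 4.1.** *There is a constant $C$ such that the following holds for every sufficiently large fixed $\ell$. Unless* NP $\subseteq$ BPP, STACKELBERG PARTITION MATROID *with $\ell$ followers has no polynomial-time approximation within $\ell/(C\ln^4\ell)$, even if all capacities are $0$ or $1$.*

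Let $A$ be a set of size $N$, and call $A\times\{i\}$ the *layer* $i$ of $A\times[\ell]$. Let $H$ be an indexed family of subsets of $A\times[\ell]$, each with at most one element per layer.

A set $S\subseteq A\times[\ell]$ is *separated* if every element of $S$ is the highest element of $S\cap e$ for some $e\in H$, its *witness*. Distinct elements have distinct witnesses, and subsets of separated sets are separated. Let $\mathrm{sep}(H)$ be the largest size of a separated set.

**Lemma 4.1.** *For fixed $\ell$, one can construct in polynomial time an instance with $\ell$ partition followers and capacities $0$ and $1$ such that*

$$\mathrm{sep}(H)\le\mathrm{rev}^*/\ell^\ell\le\mathrm{sep}(H)+N .$$

*Proof.* The priceable items are the pairs $(e,z)\in H\times[\ell]^\ell$. Follower $i$ has a block $(a,i,y)$ of capacity $1$ for all $a\in A$ and $y\in[\ell]^{\ell-i}$. It contains one item of fixed cost $\ell^i$. It also contains all $(e,z)$ such that $(a,i)\in e$ and $y$ is a prefix of $z$.

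Let $S$ be separated. Price $(e,z)$ at $\ell^i$, where $i$ is the highest layer that meets $S\cap e$, and at $0$ if there is none. For each $(a,i)\in S$, all $\ell^{\ell-i}$ blocks $(a,i,y)$ then yield $\ell^i$. This proves the first inequality.

Now fix any prices. Call a block of follower $i$ *rich* if it yields more than $\ell^{i-1}$. The other blocks yield at most $N\ell^\ell$ in total. For $z\in[\ell]^\ell$, let $S_z$ be the set of all $(a,i)$ for which the block $(a,i,y)$ with $y$ a prefix of $z$ is rich.

Suppose that this block buys $(e,z')$. The price of this item is at most $\ell^i$. For each $(b,j)\in e$ with $j>i$, the item also lies in the block $(b,j,y')$ with $y'$ a prefix of $z$. So that block is not rich. Hence $e$ is a witness for $(a,i)$, and $S_z$ is separated.

A rich block of follower $i$ yields at most $\ell^i$ and is counted in $\ell^i$ of the sets $S_z$. So the rich blocks yield at most $\sum_z|S_z|\le\ell^\ell\,\mathrm{sep}(H)$. □

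*Proof of Theorem 4.1.* We use Chan's theorem [9] for the Hadamard predicate. Let $q=2^r-1\ge3$ and $\varepsilon>0$. An instance has $m$ constraints, each on $q$ distinct Boolean variables. Each constraint has $q+1$ satisfying assignments, among which each of its variables takes both values. It is NP-hard to decide whether at least $(1-\varepsilon)m$ or at most $((q+1)2^{-q}+\varepsilon)m$ constraints can be satisfied. For suitable $q=O(\log\ell)$ and $\varepsilon$, we may replace these thresholds by $m/2$ and $m/\ell$.

Let $A$ be the set of pairs of a constraint and one of its satisfying assignments, so $N=(q+1)m$. The *cloud* $Q_{x,\beta}$ consists of all $a\in A$ that set variable $x$ to $\beta$. Each $a$ lies in $q$ clouds $Q_{x,\beta}$ and is *opposite* to the $q$ clouds $Q_{x,1-\beta}$. The distribution $\nu_a$ picks a uniform opposite cloud and then a uniform element of it. For each $(a,i)\in A\times[\ell]$, the family $H$ contains

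$$e(a,i)=\{(a,i)\}\cup\{(b_j,j):j>i\},$$

where $b_j\sim\nu_a$ and all draws are independent.

Suppose an assignment satisfies $m/2$ constraints. Let $S$ consist of all $(a,i)$ such that $a$ agrees with it. Then $e(a,i)\cap S=\{(a,i)\}$ for $(a,i)\in S$, so $\mathrm{sep}(H)\ge\ell m/2$.

Now suppose that at most $m/\ell$ constraints can be satisfied. Put $L=3(1+\ln\ell)$ and $s=\lceil3q^2L\rceil N$. Let $S$ be separated, fix its witnesses, and write $S_j\subseteq A$ for its layers. Call $(b,i)\in S$ with witness $e(a,i')$ *light* if $\sum_{j>i}\nu_a(S_j)<L$. We claim that at most $s$ elements are light.

Call a cloud $Q$ *saturated at $i$* if $\sum_{j>i}|S_j\cap Q|\ge qL|Q|$. For each $Q$, at most $(qL+1)|Q|$ elements $(b,i)\in S$ have $b\in Q$ with $Q$ unsaturated at $i$. Discard these elements, at most $(qL+1)qN$ in total.

Let $(b,i)$ be a remaining light element with witness $e(a,i')$. All clouds opposite to $a$ are unsaturated at $i$, so $b$ lies in none of them. Hence $(b,i)=(a,i')$. All clouds that contain $b$ are saturated at $i$, and all clouds opposite to $b$ are not.

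Set $x=\beta$ if at some layer $Q_{x,\beta}$ is saturated and $Q_{x,1-\beta}$ is not. Saturation is monotone in the layer, so no variable receives both values. Every remaining light element agrees with this partial assignment. There are thus at most $\ell\cdot m/\ell=m$ of them, which proves the claim.

If $\mathrm{sep}(H)\ge2s$, then some separated set of size $2s$ has $s$ elements that are not light. Fix a set $S$ and an index $(a,i')$. If $e(a,i')$ witnesses such an element, there is a largest $i\ge i'$ with $\sum_{j>i}\nu_a(S_j)\ge L$, and $e(a,i')$ avoids $S$ in all layers above $i$. This has probability at most $\exp(-L)$, independently for different indices. Since $s\ge N$,

$$\Pr[\mathrm{sep}(H)\ge2s]\le\binom{\ell N}{2s}\binom{\ell N}{s}\exp(-Ls)\le4^{-s}.$$

By Lemma 4.1, the optimal revenues in the two cases differ by a factor of at least $(\ell m/2)/(2s+N)=\Omega(\ell/\log^4\ell)$, except with probability $4^{-s}$. □

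**Beating the Factor $\ell$.** We first consider two followers. Let

$$\eta=10^{-3},\qquad J=25/\eta,\qquad N_j=\eta^{-4j},\qquad\delta=\eta^3/(3N_{J+1}).$$

In the following, $u$ is a block of either follower and $w$ ranges over the blocks of the other follower. Let $n_{uw}$ be the number of priceable items in $u\cap w$. Let $d_u(c)$ be the number of priceable items bought from $u$ if all of them have price $c$. Put $W_u=\max_c c\,d_u(c)$ and $W=\sum_uW_u$.

If $a$ priceable items are bought from $u$ and their largest price is $\theta$, then $a\le d_u(\theta)$. So $u$ yields at most $W_u$, and $\mathrm{rev}^*\le W$. Pricing for the better follower yields at least $W/2$. This is a $2(1-\delta)$-approximation unless

$$\mathrm{rev}^*\ge(1-\delta)W>0,$$

which we assume from now on. A *random block* is $u$ with probability $W_u/W$, and $\mathbb E_u$ denotes the corresponding mean.

*Floors.* We give every block a *floor* $F_u\ge0$ and price the items of $u\cap w$ at $\max\{F_u,F_w\}$. For $W_u>0$, let $r_u(c)=c\,d_u(c)/W_u$ and $m_{uw}(c)=\min\{1,c\,n_{uw}/W_u\}$. Counting only the items of price $F_u$, block $u$ yields at least $W_uh_u(F)$, where

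$$h_u(F)=\min\Big\{r_u(F_u),\sum_{w:\,F_w\le F_u}m_{uw}(F_u)\Big\}\le1 .$$

For $s>0$, divide the positive reals into the *cells* $[s(1+\eta)^j,s(1+\eta)^{j+1})$ with $j\in\mathbb Z$. Let $\Lambda_s$ consist of $0$ and the least fixed cost in each cell that contains one.

**Lemma 4.2.** *There are a fixed cost $s>0$ and floors $F_u\in\Lambda_s$ with $\mathbb E_u(1-\eta-h_u(F))^+\le3\delta/\eta$.*

*Proof.* Take optimal prices as in Lemma 2.1. Let $S_u$ be the set of priceable items bought from $u$. Let $\theta_u$ be their largest price, or $0$ if there are none. Since $\theta_u|S_u|\le W_u$,

$$\sum_u\sum_{e\in S_u}(\theta_u-p(e))\le\delta W .$$

If $e\in S_u\cap w$ and $\theta_w>\theta_u$, then $e\in S_w$ and $\theta_w-\theta_u\le\theta_w-p(e)$. So the differences $\theta_w-\theta_u$ of all such items sum to at most $\delta W$.

Choose $\ln s$ uniformly in $[0,\ln(1+\eta))$. Let $F_u$ be the element of $\Lambda_s$ in the cell of $\theta_u$, or $0$ if $\theta_u=0$. This rounding is monotone, and $(1-\eta)\theta_u\le F_u\le\theta_u$. For $0<\theta_u<\theta_w$,

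$$\Pr[F_u<F_w]\le\frac{\ln(\theta_w/\theta_u)}{\ln(1+\eta)}\le\frac{2(\theta_w-\theta_u)}{\eta\,\theta_u}.$$

Let $S_u'$ consist of the items of $S_u$ whose other block $w$ has $F_w\le F_u$. For some $s$, we get $\sum_u\theta_u|S'_u|\ge(1-\delta-2\delta/\eta)W$. The bound follows from $h_u(F)\ge(1-\eta)\theta_u|S'_u|/W_u$ and $\theta_u|S'_u|\le W_u$.

Finally, increase $s$ until the left end of some cell is a fixed cost. This does not change how the costs are grouped into cells, and that cost can serve as $s$. □

*A linear program.* The variables describe a distribution $x_u$ on $\Lambda_s$ for every block, and a joint distribution $x_{uw}$ with marginals $x_u,x_w$ for every pair $\{u,w\}$. Let $y_{uw}(c)$ be the probability under $x_{uw}$ that $u$ has floor $c$ and $w$ has floor at most $c$. We minimize

$$\mathbb E_u\sum_{c}\max\Big\{0,\ (1-\eta-r_u(c))\,x_u(c),\ (1-\eta)x_u(c)-\sum_wm_{uw}(c)\,y_{uw}(c)\Big\}.$$

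For the $s$ of Lemma 4.2, the optimum is at most $3\delta/\eta$. Call a value $c$ in the support of $x_u$ *good* if

$$r_u(c)\ge1-2\eta\quad\text{and}\quad\sum_wm_{uw}(c)\,y_{uw}(c)\ge(1-2\eta)\,x_u(c).$$

Every other value contributes at least $\eta\,x_u(c)$ to the sum.

Each block now draws $N_{J+1}$ independent samples from $x_u$. For $0\le j\le J+1$, let $F_u^j$ be the minimum of the first $N_j$ samples. For a random block, all samples are good except with probability at most $N_{J+1}\cdot3\delta/\eta^2=\eta$.

**Lemma 4.3.** *For $0\le j\le J$, let $h_u^j$ be the value of $h_u$ when $u$ has floor $F_u^j$ and every $w$ has floor $F_w^{j+1}$. Over a random block and the samples, the mean of $h^j_u$ is at least $1-12\eta$.*

*Proof.* Let $\alpha(c)$ be the probability under $x_u$ of the good values that are at most $c$. The good values with $\alpha(c)<\eta/N_j$ have total probability less than $\eta/N_j$. So, except with probability $2\eta$, the value $c=F^j_u$ is good and $\alpha=\alpha(c)\ge\eta/N_j$. Fix such $u$ and $c$, and let

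$$p_w=\frac1\alpha\sum_{\text{good }c'\le c}y_{uw}(c').$$

Since $m_{uw}$ is non-decreasing, $\sum_wm_{uw}(c)p_w\ge1-2\eta$. A sample of $w$ is at most $c$ with probability at least $\alpha p_w$. So the independent events $F_w^{j+1}\le c$ have probabilities at least $1-\exp(-p_w/\eta^3)$. Let $X=\sum_wm_{uw}(c)\mathbf 1[F^{j+1}_w\le c]$. Then $h^j_u\ge\min\{1-2\eta,X\}$.

Suppose that the blocks with $p_w\ge\eta^2$ contribute at least $1-3\eta$ to $\sum_wm_{uw}(c)p_w$. Each of their events has probability at least $1-\eta$. Lowering their coefficients in $X$ until they sum to $1-3\eta$ shows that $h^j_u$ has mean at least $1-4\eta$.

Otherwise, the blocks with $p_w<\eta^2$ contribute at least $\eta$. Their events have probabilities at least $p_w/(2\eta^2)$, so $\mathbb EX\ge1/(2\eta)$. Since $\operatorname{Var}X\le\mathbb EX$, Chebyshev's inequality gives $\Pr[X<1]\le4/\mathbb EX\le8\eta$. So $h^j_u$ has mean at least $1-10\eta$. □

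*Three roundings.* Let $w(u)$ maximize $n_{uw}$, with ties broken by a fixed order on the pairs. The pairs $\{u,w(u)\}$ form a forest, because the least preferred pair of a cycle is chosen by neither of its ends. For each $j\in[J]$, we sample floors in three ways. In (a) and (b), a fair coin decides which follower is called the first.

- **(a)** The blocks of the first follower use $F^j$. Those of the second use $F^{j+1}$.
- **(b)** The blocks of the first follower use $F^j$. Each block of the second tosses its own fair coin and uses either $F^{j-1}$ or $0$.
- **(c)** Draw $N_j$ independent floor vectors, each with joint distribution $x_{uw}$ on every edge of the forest. This is done by sampling outward from the roots. Use their coordinatewise minimum.

**Lemma 4.4.** *One of these $3J$ roundings has expected revenue at least $(\frac12+\eta)W$.*

*Proof.* Suppose not. Let $n'_u=\sum_{w\ne w(u)}n_{uw}$. Call $c$ *low* for $u$ if $c\,n'_u\le W_u/4$, *high* if $c\,n'_u\ge3W_u$, and *middle* otherwise. Fix $j\in[J]$. Probabilities below include the choice of a random block $u$.

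In (a), a block of the first follower has $h_u=h^j_u$. A block of the second has $h_u=h_u^{j-1}$ whenever $F^{j-1}_u=F^{j+1}_u$. By Lemma 4.3, the mean of $h_u$ is at least $\frac12+\frac12\Pr[F^{j-1}_u=F^{j+1}_u]-12\eta$. Hence

$$\Pr[F^{j-1}_u=F^{j+1}_u]\le26\eta.\tag{1}$$

In (b), conditioned on $u$ belonging to the second follower, the mean of $h_u$ is at least $\frac12-6\eta$ by Lemma 4.3. Let $u$ belong to the first follower and have a good floor $c$. Then $\sum_wm_{uw}(c)\ge r_u(c)\ge1-2\eta$. Counting only the blocks whose coin selects $0$, the mean of $h_u$ is at least $\frac12(1-2\eta)$.

If $c$ is also high, there are two disjoint sets of blocks, each with $\sum m_{uw}(c)\ge1$. Indeed, if $m_{uw(u)}(c)=1$, take $\{w(u)\}$ and the rest. Otherwise all terms are below $1$ and sum to at least $3$, so we can split them greedily. Lower the coefficients until they sum to $1$ in each set. The blocks whose coin selects $0$ then contribute independent amounts $X_1,X_2\in[0,1]$ of mean $\frac12$. Since $\min\{1,X_1+X_2\}\ge1-(1-X_1)(1-X_2)$, the mean of $h_u$ is at least $\frac34(1-2\eta)$.

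In total, the mean of $h_u$ in (b) is at least $\frac12(\frac12-6\eta)+\frac12(\frac12+\frac14\Pr[F^j_u\text{ high}]-3\eta)$. Hence

$$\Pr[F^j_u\text{ high}]\le44\eta.\tag{2}$$

In (c), the floor of $u$ is distributed as $F^j_u$. Condition on all samples of $u$, and suppose their minimum $c$ is good and low. For $w=w(u)$, we then have $m_{uw}(c)\,y_{uw}(c)\ge(\frac34-2\eta)x_u(c)$. In the first vector in which $u$ has value $c$, block $w$ has value at most $c$ with probability $y_{uw}(c)/x_u(c)$. So the conditional mean of $h_u$ is at least $(1-2\eta)(\frac34-2\eta)$. In total, the mean is at least $\frac34\Pr[F^j_u\text{ low}]-5\eta$. Hence

$$\Pr[F^j_u\text{ low}]\le\tfrac23+8\eta.\tag{3}$$

By (1)–(3), with probability at least $\frac13-78\eta>\frac14$, the value $F^j_u$ is middle and $F^{j-1}_u\ne F^{j+1}_u$. The expected number of such $j\in[J]$ therefore exceeds $J/4>6/\eta$.

On the other hand, the middle values of a block differ by a factor of less than $12$. So $\Lambda_s$ contains at most $2+\ln12/\ln(1+\eta)\le3/\eta$ of them. The sequence $F^j_u$ is non-increasing, so each value accounts for at most two such $j$. This is a contradiction. □

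The algorithm tries every positive fixed cost as $s$, solves the linear program and samples all roundings. It returns the best of these price functions and the two single-follower optima. As $(1+2\eta)(1-\delta)\ge1$, this is a $2(1-\delta)$-approximation in expectation.

With $\ell$ followers, some pair pays at least $2\,\mathrm{rev}^*/\ell$ under optimal prices. Running the algorithm on every pair gives the following result.

**Theorem 4.2.** *There is an absolute constant $\delta>0$ such that* STACKELBERG PARTITION MATROID *with $\ell\ge2$ followers has a randomized polynomial-time algorithm with expected revenue at least $\mathrm{rev}^*/((1-\delta)\ell)$.*

## 5 Conclusion and Future Work

For every fixed number of laminar followers, the single-follower algorithm of [3] already gives the best worst-case ratio, unless P = NP. This holds from depth two on, and a randomized algorithm beats that ratio in depth one.

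For partition matroids a polylogarithmic gap remains, and we do not know whether a ratio of $o(\ell)$ is possible. The best ratio for two partition followers is also open. Finally, our gadget uses many distinct fixed costs. It would be interesting to know the threshold for laminar followers when there are only two.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. *J. ACM* **45**(3), 501–555 (1998)
2. Balcan, M.-F., Blum, A., Mansour, Y.: Item pricing for revenue maximization. In: EC 2008, pp. 50–59 (2008)
3. Böhnlein, T., Schaudt, O.: On the complexity of Stackelberg matroid pricing problems. In: IWOCA 2020 (2020)
4. Briest, P.: Uniform budgets and the envy-free pricing problem. In: ICALP 2008 (2008)
5. Briest, P., Hoefer, M., Krysta, P.: Stackelberg network pricing games. *Algorithmica* **62**(3–4), 733–753 (2012)
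6. Cardinal, J., et al.: The Stackelberg minimum spanning tree game. *Algorithmica* **59**(2), 129–144 (2011)
7. Chalermsook, P., Chuzhoy, J., Kannan, S., Khanna, S.: Improved hardness results for profit maximization pricing problems with unlimited supply. In: APPROX 2012 (2012)
8. Chalermsook, P., Laekhanukit, B., Nanongkai, D.: Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. In: FOCS 2013. arXiv:1308.2617
9. Chan, S.O.: Approximation resistance from pairwise-independent subgroups. *J. ACM* **63**(3), article 27 (2016)
10. Collina, N., Weinberg, S.M.: On the (in-)approximability of Bayesian revenue maximization for a combinatorial buyer. In: EC 2020 (2020)
11. Feige, U.: A threshold of ln n for approximating set cover. *J. ACM* **45**(4), 634–652 (1998)
12. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. *J. ACM* **43**(2), 268–292 (1996)
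13. Grüne, C., Henke, D., Rotenberg, E., Wulf, L.: The complexity of Stackelberg pricing games. In: ESA 2026. arXiv:2511.05700
14. Lee, E.: Hardness of graph pricing through generalized Max-Dicut. In: STOC 2015 (2015)
15. Raz, R.: A parallel repetition theorem. *SIAM J. Comput.* **27**(3), 763–803 (1998)
16. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: STOC 2001 (2001)
17. Zwick, U.: Finding almost-satisfying assignments. In: STOC 1998 (1998)
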